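# A Short Proof of the Oracle Inequality for Sparse Modal Regression with Skew Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyama, Kawashima, and Fujisawa (2024) gave an oracle inequality for $\ell_1$-regularized regression with mode-invariant skew-normal noise. Its difficult ingredient is a quadratic lower bound on the Kullback-Leibler divergence, which they derive from the Fisher information, third derivatives of the log-likelihood, and an identifiability argument. We replace all three by one geometric observation. After the density is rescaled to a fixed height, its level sets are intervals whose lengths do not depend on the skewness and whose midpoints are explicit. Comparing these intervals gives the lower bound on the whole parameter space at once. The oracle inequality follows under the original assumptions, with its constant reduced from 9 to 4. We also prove the accompanying probability bound, for a wider range of regularization parameters.

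## 1 Introduction

When regression noise is skewed, the conditional mode is a natural target. The skew-normal family of Fujisawa & Abe (2015) suits this purpose, since its location parameter is its mode. Koyama et al. (2024), cited below as KKF, combined this family with an $\ell_1$ penalty. Their main result, Theorem 4, bounds the average excess risk and the $\ell_1$ estimation error on an event $\mathcal J$. Their Theorem 3 supplies the *quadratic margin* behind this bound, and their Theorem 5 shows that $\mathcal J$ has high probability.

KKF prove these results by checking the conditions of a general theory for non-convex likelihoods (Städler et al., 2010; Bühlmann & van de Geer, 2011, Chapter 9). That theory expands the excess risk around the true parameter. It therefore needs a non-singular Fisher information matrix, control of third derivatives, and a separate argument far from the true parameter. For this noise family each of these is laborious, and the verification, including the probability bound, takes sixteen propositions.

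In this paper, we do not expand the excess risk. By Pinsker's inequality, it suffices to bound the distance between two parameters by the $L^1$ distance between their densities. We recover the scale from the integral of the squared density, and then the skewness and the location from the midpoints of the level sets.

The contributions are the following.

- We prove the quadratic margin by comparing intervals. The proof uses no Fisher information, Taylor expansion, or compactness argument, and its constant is polynomial in the bound on the parameters.
- We deduce the main theorem of KKF at full strength, with a smaller constant. Beyond calculus, the only result quoted in its proof is Pinsker's inequality.
- For completeness, we prove the probability bound by a known contraction method. This also removes the extra powers of $\log N$ from the rates of KKF.

Section 2 fixes the setting and reviews earlier work, Section 3 states the results, and Section 4 concludes. The entire proof of the main theorem is in Appendices A, B, and C. Appendix D treats the probability bound. No result of KKF is used.

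## 2 Setting

### 2.1 Skew Distribution

Put $\rho_\alpha:=1-\frac12e^{-\alpha^2}$ and

$$
H_\alpha(v):=\frac{\rho_\alpha\,\alpha v^2}{1+\sqrt{1+\alpha^2v^2}},\qquad
h_\alpha(v):=H_\alpha'(v)=\frac{\rho_\alpha\,\alpha v}{\sqrt{1+\alpha^2v^2}}. \tag{1}
$$

For $\alpha\ne0$, the first expression equals $\rho_\alpha(\sqrt{1+\alpha^2v^2}-1)/\alpha$, the form used by KKF. It is smooth in $(\alpha,v)$ and even in $v$. Since $|h_\alpha|\le\rho_\alpha<1$, the map $q_\alpha(v):=v+H_\alpha(v)$ is an increasing bijection of $\mathbb R$. Write $r_\alpha$ for its inverse and $\phi$ for the standard normal density. The mode-invariant skew-normal density with parameter $\psi=[\mu,\sigma,\alpha]^\top$ is

$$
f_\psi(y):=\frac1\sigma\,\phi\!\left(r_\alpha\!\left(\frac{y-\mu}{\sigma}\right)\right),
$$

and we write $l(\psi\mid y):=\log f_\psi(y)$.

### 2.2 Problem Description

For $\theta=[\beta^\top,\sigma,\alpha]^\top$ with $\beta\in\mathbb R^P$, put $\psi(X):=[X^\top\beta,\sigma,\alpha]^\top$. A superscript $0$ marks the true parameter. The features $X_1,\dots,X_N$ are fixed, and the outputs $y_n$ are independent with densities $f_{\psi^0(X_n)}$. The estimator $\hat\theta$ is any minimizer over the parameter space $\Theta$ of

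$$
-\frac1N\sum_{n=1}^N l(\psi(X_n)\mid y_n)+\lambda\|\beta\|_1. \tag{2}
$$

### 2.3 Related Work

The closest work is KKF, and we know of no other proof of their theorem. The two arguments compare as follows.

| Step | KKF | This paper |
|---|---|---|
| Margin | Propositions 2–11, and Lemma 9.1 of Bühlmann & van de Geer (2011) | Level sets and Pinsker's inequality |
| Oracle inequality | Theorem 9.1 of the same book | Direct argument |
| Probability of $\mathcal J$ | Propositions 1 and 12–16, and the proof of Corollary 9.1 of the same book | One gradient bound and contraction |

The identity $q_\alpha(v)-q_\alpha(-v)=2v$ is, up to normalization, the defining property of the transformation-of-scale distributions of Jones (2014). Describing asymmetry through pairs of points of equal density is also an established idea (Critchley & Jones, 2008; Jones, 2014). What we add is the use of this geometry to obtain the margin.

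The remaining steps adapt known arguments. Appendix C is a version of the usual basic-inequality and cone argument (Bickel et al., 2009; Städler et al., 2010). Appendix D follows van de Geer (2013), who combined symmetrization, multivariate contraction, and peeling to remove logarithmic factors in mixture models; see also Chi (2010). For the contraction step we reproduce the elementary argument of Maurer (2016), which extends that of Meir & Zhang (2003). Recently, Galarza et al. (2026) analyzed a modal Lasso for other response distributions. Their dispersion parameter is held fixed, so their problem is convex.

## 3 Theoretical Results

We first record the properties of the model that we need. We then state the margin, the oracle inequality with its consequences, and the probability bound.

### 3.1 Basic Properties of the Density

The boundedness conditions of KKF are in force throughout, in the following form.

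**Assumption 1.** *We have $\theta^0\in\Theta$. There are $K,M\ge1$ such that, for all $n$ and all $\theta\in\Theta$, $\|X_n\|_\infty\le M$ and*

$$
\psi(X_n)\in\tilde\Psi:=[-K,K]\times[1/K,K]\times[-K,K].
$$

**Proposition 1.** *Let $\psi\in\tilde\Psi$.*

*(i) $|H_\alpha(v)|\le|v|$ and $\frac12e^{-K^2}\le q_\alpha'(v)\le2$ for all $v$.*

*(ii) $|\partial_\alpha H_\alpha(v)|\le v^2$ for all $v$, and $\partial_\alpha h_\alpha(v)\ge1/(64K^3)$ for $1\le v\le3$.*

*(iii) For $v>0$, the set $\{y:\sigma f_\psi(y)>\phi(v)\}$ is the open interval with midpoint $\mu+\sigma H_\alpha(v)$ and length $2\sigma v$.*

Part (i) gives $|u|/2\le|r_\alpha(u)|\le2e^{K^2}|u|$. Thus $f_\psi$ has Gaussian tails and $l$ grows at most quadratically in $y$, so all expectations below are finite.

### 3.2 Excess Risk and Margin

The excess risk is $\mathcal E(\psi\mid\psi^0):=\int f_{\psi^0}\log(f_{\psi^0}/f_\psi)$.

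**Theorem 1.** *There is a constant $C$, at most an absolute constant times $K^8$, such that*

$$
\|\psi-\psi^0\|_2^2\le C^2\,\mathcal E(\psi\mid\psi^0)\qquad\text{for all }\psi,\psi^0\in\tilde\Psi. \tag{3}
$$

This contains Theorem 3 of KKF. Comparing $\mathcal N(0,1)$ with $\mathcal N(1,1)$ shows that any positive constant satisfying (3) has $C\ge\sqrt2$.

**Remark 1.** Theorem 1 also implies the identifiability statement in Proposition 4 of KKF. Their proof of it, at their equation (131), treats the Hessian of $\mathcal E$ at an intermediate point as a Fisher information matrix. These matrices generally differ away from $\psi^0$. For $\mu=\mu^0$ and $\alpha=\alpha^0=0$, we have $\partial_\sigma^2\mathcal E=(3(\sigma^0)^2-\sigma^2)/\sigma^4$, which can be negative. The present proof does not need that step.

### 3.3 Convergence Rate

Let $S_N:=N^{-1}\sum_nX_nX_n^\top$, let $\mathcal S_0$ be the support of $\beta^0$, and let $s_0:=\#\mathcal S_0$. The design condition is the restricted eigenvalue condition of KKF.

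**Assumption 2.** *The following infimum lies in $(0,1]$:*

$$
\kappa^{-2}:=\inf\left\{\frac{\beta^\top S_N\beta}{\|\beta\|_2^2}:\ \beta\ne0,\ \|\beta_{\mathcal S_0^C}\|_1\le6\|\beta_{\mathcal S_0}\|_1\right\}.
$$

Hence $\kappa\ge1$. Also $s_0\ge1$, since otherwise the set is empty. Define

$$
\bar{\mathcal E}(\theta\mid\theta^0):=\frac1N\sum_{n=1}^N\mathcal E(\psi(X_n)\mid\psi^0(X_n)),\qquad
\mathcal V_N(\theta):=\frac1N\sum_{n=1}^N\big(l(\psi(X_n)\mid y_n)-\mathbb E\,l(\psi(X_n)\mid y_n)\big),
$$

and $\|\theta\|_*:=\|\beta\|_1+\|[\sigma,\alpha]^\top\|_2$. For $\gamma\ge1$ and $\lambda_0>0$, let $\mathcal J$ be the event that

$$
|\mathcal V_N(\theta)-\mathcal V_N(\theta^0)|\le\gamma\lambda_0\,\big(\|\theta-\theta^0\|_*\vee\lambda_0\big) \tag{4}
$$

for every $\theta\in\Theta$. We can now state the main theorem.

**Theorem 2.** *Let Assumption 2 hold, let $C>0$ be any constant satisfying (3), and let $\lambda\ge2\gamma\lambda_0$. Whenever (4) holds at $\theta=\hat\theta$, and in particular on $\mathcal J$,*

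$$
\bar{\mathcal E}(\hat\theta\mid\theta^0)+2(\lambda-\gamma\lambda_0)\|\hat\beta-\beta^0\|_1\le(2\lambda+\gamma\lambda_0)^2C^2\kappa^2s_0. \tag{5}
$$

The right side is at most $4(\lambda+\gamma\lambda_0)^2C^2\kappa^2s_0$. Theorem 4 of KKF is this bound with 9 in place of 4.

**Remark 2.** The display defining $\mathcal J$ in KKF has $\theta$ in its numerator and $\hat\theta$ in its denominator. It may be read at $\hat\theta$ alone, or uniformly in $\theta$ as in Städler et al. (2010). Both readings are covered here: Theorem 2 needs only the former, and Theorem 3 below establishes the latter.

Substituting $\lambda=2\gamma\lambda_0$ in (5) gives the rates.

**Corollary 1.** *Under the conditions of Theorem 2 with $\lambda=2\gamma\lambda_0$, we have on $\mathcal J$*

$$
\bar{\mathcal E}(\hat\theta\mid\theta^0)\le25\,C^2\kappa^2s_0(\gamma\lambda_0)^2,\qquad
\|\hat\beta-\beta^0\|_1\le\tfrac{25}{2}\,C^2\kappa^2s_0\,\gamma\lambda_0.
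$$

### 3.4 Feature Selection

If $\hat\beta_p=0$, then $|\beta_p^0|\le\|\hat\beta-\beta^0\|_1$. Large coefficients therefore cannot be missed.

**Corollary 2.** *In the setting of Corollary 1, suppose that $|\beta_p^0|>\frac{25}2C^2\kappa^2s_0\gamma\lambda_0$ for all $p\in\mathcal S_0$. Then on $\mathcal J$ the support of $\hat\beta$ contains $\mathcal S_0$.*

### 3.5 Success Probability

**Theorem 3.** *There is a constant $A$, depending only on $K$ and $M$, with the following property. If $N\ge2$, $\gamma\ge1$, and $\lambda_0\ge A\sqrt{\log(N\vee P)/N}$, then*

$$
\mathbb P(\mathcal J)\ge1-\exp\!\left(-\frac{N\gamma^2\lambda_0^2}{A^2}\right)-\frac1N.
$$

KKF take $\lambda_0=A'(\log N)^2\sqrt{\log(N\vee P)/N}$ with an unspecified constant $A'$. Theorem 3 applies as soon as $A'(\log N)^2\ge A$. This holds for all large $N$, and for every $N\ge2$ if $A'\ge3A$. The failure probability is then at most

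$$
\exp\!\left(-\frac{A'}{A}\,\gamma^2(\log N)^2\log(N\vee P)\right)+\frac1N,
$$

which is their Theorem 5. With this choice, Corollaries 1 and 2 give their two corollaries.

We may also take $\gamma=1$ and $\lambda_0=A\sqrt{\log(N\vee P)/N}$. With probability at least $1-2/N$, the excess risk is then $O(\kappa^2s_0\log(N\vee P)/N)$ and the $\ell_1$ error is $O(\kappa^2s_0\sqrt{\log(N\vee P)/N})$. These bounds are smaller than those of KKF by factors $(\log N)^4$ and $(\log N)^2$.

## 4 Conclusion

We have reproved the statistical guarantees of KKF without expanding the likelihood. The construction that keeps the mode fixed also makes the level sets explicit, and this yields the quadratic margin directly. The argument uses little about the normal density beyond its symmetric unimodal shape. It may therefore help with the mode-invariant skew-$t$ model, for which KKF identify the Fisher information as the first obstacle. We have not treated that model here.

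## A Proof of Proposition 1

Part (i) follows from $H_\alpha(0)=0$ and $|h_\alpha|\le\rho_\alpha\le1-\frac12e^{-K^2}$.

For (ii), differentiating (1) gives

$$
\partial_\alpha h_\alpha(v)=\frac{\alpha^2e^{-\alpha^2}\,v}{(1+\alpha^2v^2)^{1/2}}+\frac{\rho_\alpha\,v}{(1+\alpha^2v^2)^{3/2}}.
$$

Its absolute value is at most $2|v|$, and integrating from $0$ gives $|\partial_\alpha H_\alpha(v)|\le v^2$. For $1\le v\le3$, the first term is nonnegative and the second is at least $\frac12(10K^2)^{-3/2}\ge1/(64K^3)$.

For (iii), put $u=(y-\mu)/\sigma$. The inequality $\sigma f_\psi(y)>\phi(v)$ says that $|r_\alpha(u)|<v$, that is, $q_\alpha(-v)<u<q_\alpha(v)$. Since $H_\alpha$ is even, $q_\alpha(\pm v)=H_\alpha(v)\pm v$. $\square$

## B Proof of Theorem 1

Let $\delta:=\int|f_\psi-f_{\psi^0}|$. Pinsker's inequality (Boucheron et al., 2013, Theorem 4.19) states that $\delta^2\le2\,\mathcal E(\psi\mid\psi^0)$. It therefore suffices to bound each coordinate of $\psi-\psi^0$ by $cK^8\delta$. Here $c$ denotes an absolute constant that may change between occurrences.

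**Scale.** Substitute $y=\mu+\sigma q_\alpha(v)$. Since $h_\alpha$ is odd,

$$
\int f_\psi^2=\frac1\sigma\int\phi(v)^2(1+h_\alpha(v))\,dv=\frac1{2\sqrt\pi\,\sigma}.
$$

Also $|\int f_\psi^2-\int f_{\psi^0}^2|\le\delta\sup(f_\psi+f_{\psi^0})\le\delta\,(1/\sigma+1/\sigma^0)/\sqrt{2\pi}$. Multiplying by $2\sqrt\pi\,\sigma\sigma^0$ gives

$$
|\sigma-\sigma^0|\le\sqrt2\,(\sigma+\sigma^0)\,\delta\le3K\delta. \tag{6}
$$

**Midpoints.** Let $I(v)$ and $I^0(v)$ be the intervals of Proposition 1(iii) for $\psi$ and $\psi^0$. Let $m(v)$ and $m^0(v)$ be their midpoints, and let $L(v)$ be the measure of their symmetric difference. Compute the area between the graphs of $\sigma f_\psi$ and $\sigma^0f_{\psi^0}$ by horizontal slices at height $\phi(v)$. By Fubini's theorem and (6),

$$
\int_0^\infty L(v)\,v\phi(v)\,dv=\int|\sigma f_\psi-\sigma^0f_{\psi^0}|\le\sigma\delta+|\sigma-\sigma^0|\le4K\delta.
$$

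As $v\phi(v)\ge\phi(3)$ on $[1,3]$, it follows that $\int_1^3L\le cK\delta$.

Fix $v\in[1,3]$. By Proposition 1(i), both intervals lie in $[-7K,7K]$. The function $y\mapsto y-m^0(v)$ has integral $2\sigma v\,(m(v)-m^0(v))$ over $I(v)$ and integral $0$ over $I^0(v)$. Subtracting, we get

$$
2\sigma v\,|m(v)-m^0(v)|\le14K\,L(v),\qquad\text{so}\qquad|m(v)-m^0(v)|\le7K^2L(v).
$$

Now put

$$
D(v):=\mu-\mu^0+\sigma^0\big(H_\alpha(v)-H_{\alpha^0}(v)\big)=m(v)-m^0(v)-(\sigma-\sigma^0)H_\alpha(v).
$$

The preceding bounds, together with (6) and $|H_\alpha(v)|\le3$, give

$$
\int_1^3|D(v)|\,dv\le cK^3\delta. \tag{7}
$$

**Skewness.** Taking an increment of $D$ eliminates the location. For $v\in[1,2]$, Proposition 1(ii) gives

$$
|D(v+1)-D(v)|=\sigma^0\left|\int_v^{v+1}\!\!\int_{\alpha^0}^{\alpha}\partial_ah_a(u)\,da\,du\right|\ge\frac{|\alpha-\alpha^0|}{64K^4}.
$$

Integrating over $v\in[1,2]$ and using (7), we obtain $|\alpha-\alpha^0|\le cK^7\delta$.

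**Location.** For $v\in[1,3]$, Proposition 1(ii) gives $|\mu-\mu^0|\le|D(v)|+9K|\alpha-\alpha^0|$. Averaging over $v$ and using (7), we obtain $|\mu-\mu^0|\le cK^8\delta$. $\square$

## C Proof of Theorem 2

Write $\bar{\mathcal E}:=\bar{\mathcal E}(\hat\theta\mid\theta^0)$, $\Delta:=\hat\beta-\beta^0$, and $\tau:=\gamma\lambda_0$, so that $\lambda_0\le\tau\le\lambda/2$. Put

$$
x:=\|\Delta_{\mathcal S_0}\|_1,\qquad z:=\|\Delta_{\mathcal S_0^C}\|_1,\qquad \eta:=\|[\hat\sigma-\sigma^0,\hat\alpha-\alpha^0]^\top\|_2,\qquad w:=\eta\vee\lambda_0.
$$

The objective (2) is no larger at $\hat\theta$ than at $\theta^0$. Hence, by (4),

$$
\bar{\mathcal E}\le\lambda(\|\beta^0\|_1-\|\hat\beta\|_1)+\mathcal V_N(\hat\theta)-\mathcal V_N(\theta^0)\le\lambda(x-z)+\tau(x+z+w). \tag{8}
$$

Averaging (3) over the design points gives

$$
\Delta^\top S_N\Delta+\eta^2\le C^2\bar{\mathcal E}. \tag{9}
$$

Let $B:=C\kappa\sqrt{s_0}\ge C\ge1$ and $Q:=(B\sqrt{\bar{\mathcal E}})\vee\lambda_0$. By (9), $w\le Q$.

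We claim that $x\le Q$ as well. This is clear if $x\le w$. If $x>w$, then (8) gives $(\lambda-\tau)z\le(\lambda+2\tau)x$, and so $z\le4x$. Assumption 2 then applies to $\Delta$, and with (9) it gives $x\le\sqrt{s_0}\,\|\Delta\|_2\le B\sqrt{\bar{\mathcal E}}$. This proves the claim.

With $b:=2\lambda+\tau$, rearranging (8) now yields

$$
\bar{\mathcal E}+(\lambda-\tau)\|\Delta\|_1\le2\lambda x+\tau w\le bQ\le\tfrac12\bar{\mathcal E}+\tfrac12b^2B^2.
$$

The last step is the arithmetic-geometric mean inequality if $Q=B\sqrt{\bar{\mathcal E}}$. If $Q=\lambda_0$, it follows from $\lambda_0\le b/2$ and $B\ge1$. Subtracting $\bar{\mathcal E}/2$ and doubling gives (5). $\square$

## D Proof of Theorem 3

In this appendix, $c$ denotes a constant depending only on $K$ and $M$ that may change between occurrences. The $\epsilon_n$ and the coordinates of $\xi_n\in\{-1,1\}^3$ are independent uniform signs, independent of the data. All processes are continuous in $\theta$, so their suprema are measurable.

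### D.1 Preliminaries

We use three textbook inequalities.

**(a) Symmetrization** (van der Vaart & Wellner, 1996, Lemma 2.3.7, with Chebyshev's inequality). If $U_1,\dots,U_N$ are independent processes with $\operatorname{Var}\sum_nU_n(\theta)\le u^2/8$ for every $\theta$, where $u>0$, then

$$
\mathbb P\Big(\sup_\theta\Big|\sum_n(U_n-\mathbb EU_n)\Big|>u\Big)\le4\,\mathbb P\Big(\sup_\theta\Big|\sum_n\epsilon_nU_n\Big|>\frac u4\Big)\le8\,\mathbb P\Big(\sup_\theta\sum_n\epsilon_nU_n>\frac u4\Big).
$$

**(b) Maximal inequality** (Boucheron et al., 2013, Section 2.5). Suppose that each coordinate of $\zeta\in\mathbb R^k$ is a linear combination of independent uniform signs whose squared coefficients sum to at most $V$. Then $\mathbb E\|\zeta\|_\infty\le\sqrt{2V\log(2k)}$.

**(c) Bounded differences** (Boucheron et al., 2013, Theorem 6.2). If flipping $\epsilon_n$ changes $Z(\epsilon_1,\dots,\epsilon_N)$ by at most $2b_n$, then $\mathbb P\big(Z>\mathbb EZ+(2s\sum_nb_n^2)^{1/2}\big)\le e^{-s}$ for $s>0$.

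**Proposition 2.** *There are a function $G$ and a constant $\nu$, depending only on $K$, such that for all $\psi,\psi'\in\tilde\Psi$,*

$$
|l(\psi\mid y)-l(\psi'\mid y)|\le G(y)\,\|\psi-\psi'\|_\infty,\qquad\int G^4f_\psi\le\nu^2.
$$

*Proof.* We have $l=-\log(\sqrt{2\pi}\,\sigma)-v^2/2$, where $v$ solves $y=\mu+\sigma q_\alpha(v)$. Implicit differentiation at fixed $y$ gives

$$
\sigma q_\alpha'(v)\,\nabla_\psi v=-[\,1,\ q_\alpha(v),\ \sigma\,\partial_\alpha H_\alpha(v)\,]^\top.
$$

By Proposition 1, $|v|\le c(1+|y|)$ and $\|\nabla_\psi v\|_1\le c(1+v^2)$. Hence $\|\nabla_\psi l\|_1\le G(y):=c(1+|y|^3)$ on the convex set $\tilde\Psi$, which proves the first bound. Since $|r_\alpha(u)|\ge|u|/2$, the density $f_\psi$ is at most twice the $\mathcal N(\mu,4\sigma^2)$ density. This proves the second. $\square$

**Proposition 3** (after Maurer, 2016). *Let $W_n:T\to\mathbb R$ and $a_n:T\to\mathbb R^3$ be bounded functions on a nonempty set $T$, with $|W_n(\theta)-W_n(\theta')|\le\|a_n(\theta)-a_n(\theta')\|_\infty$. Then*

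$$
\mathbb E\sup_T\sum_n\epsilon_nW_n\le\mathbb E\sup_T\sum_n\xi_n^\top a_n.
$$

*Proof.* For $u\in\mathbb R^3$, we have $u_k=\mathbb E[\xi_{nk}\,\xi_n^\top u]$, so $\|u\|_\infty\le\mathbb E|\xi_n^\top u|$. Thus, for any bounded $F:T\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_T(F+\epsilon_nW_n)
&=\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+W_n(\theta)-W_n(\theta')\big]\\
&\le\mathbb E\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+|\xi_n^\top(a_n(\theta)-a_n(\theta'))|\big]
=2\,\mathbb E\sup_T(F+\xi_n^\top a_n).
\end{aligned}
$$

In the last step, the absolute value can be dropped by exchanging $\theta$ and $\theta'$, and $-\xi_n$ has the same law as $\xi_n$. Apply this for $n=1,\dots,N$ in turn, conditioning on the other signs. $\square$

### D.2 Main Argument

The constant $A\ge2$ is chosen at the end, and no constant $c$ depends on it. Put

$$
t:=\frac{N\gamma^2\lambda_0^2}{A^2}\ge\log(N\vee P)\ge\log2,\qquad d(\theta):=\|\theta-\theta^0\|_*\vee N^{-1/2}.
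$$

Let $W_n(\theta):=l(\psi(X_n)\mid y_n)-l(\psi^0(X_n)\mid y_n)$ and $G_n:=G(y_n)$. Proposition 2 and Assumption 1 give

$$
|W_n(\theta)|\le G_n\min\{M\|\theta-\theta^0\|_*,\ 2K\}. \tag{10}
$$

Since $\lambda_0\ge N^{-1/2}$, the failure of $\mathcal J$ implies $\sup_\Theta|\sum_n(W_n-\mathbb EW_n)|/d>A\sqrt{Nt}$. By (10), $\operatorname{Var}(\sum_nW_n/d)\le M^2\nu N$. So for $A$ large enough, (a) gives

$$
1-\mathbb P(\mathcal J)\le8\,\mathbb P\Big(\sup_{\theta\in\Theta}\frac{\sum_n\epsilon_nW_n(\theta)}{d(\theta)}>\frac A4\sqrt{Nt}\Big). \tag{11}
$$

By Chebyshev's inequality, $\sum_nG_n^2\le4\nu N$ except with probability at most $1/(9N)$. Condition on data satisfying this bound.

**One radius.** For $R>0$, let $T_R:=\{\theta\in\Theta:\|\theta-\theta^0\|_*\le R\}$ and $Z_R:=\sup_{T_R}\sum_n\epsilon_nW_n$. Put

$$
\zeta:=\sum_nG_n\,[\xi_{n1}X_n^\top,\ \xi_{n2},\ \xi_{n3}]^\top\in\mathbb R^{P+2}.
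$$

Apply Proposition 3 with $a_n(\theta)=G_n(\psi(X_n)-\psi^0(X_n))$. Then use $\|\cdot\|_1\le\sqrt2\,\|\cdot\|_*$, inequality (b), and $\log(2P+4)\le3t$:

$$
\mathbb EZ_R\le\mathbb E\sup_{T_R}\zeta^\top(\theta-\theta^0)\le\sqrt2\,R\,\mathbb E\|\zeta\|_\infty\le cR\sqrt{Nt}.
$$

By (10), inequality (c) applies with $b_n=MRG_n$. Taking $s=5t$, we get $Z_R\le cR\sqrt{Nt}$ except with probability at most $e^{-5t}$.

**All radii.** This bound holds simultaneously for $R=j/\sqrt N$, $j=1,\dots,N$, except with probability at most $Ne^{-5t}\le e^{-t}/8$. Suppose it does. If $d(\theta)\le\sqrt N$, then one of these radii lies in $[d(\theta),2d(\theta)]$, and therefore

$$
\sum_n\epsilon_nW_n(\theta)\le c\,d(\theta)\sqrt{Nt}. \tag{12}
$$

If $d(\theta)>\sqrt N$, then (12) also holds, because (10) bounds its left side by $2K\sum_nG_n\le4K\sqrt\nu\,N$.

Finally, enlarge $A$ to at least four times the constant in (12). Then (11) gives

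$$
1-\mathbb P(\mathcal J)\le8\Big(\frac{e^{-t}}8+\frac1{9N}\Big)\le e^{-t}+\frac1N.\qquad\square
$$
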